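# A Short Proof of the Gugenheim–Shapiro Theorem on Generalized Linear Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a 1982 working paper [6], Gugenheim and Shapiro asked what generalized linear programming does when the primal problem has no interior solution. They studied the minimization of a continuous function over a compact set, subject to one continuous constraint $g(x)\le 0$, where $g$ is nonnegative and vanishes somewhere. Their main result (Theorem 4 of [6]) says that three properties of such a problem are equivalent: a certain ratio is bounded below; the dual has an optimal solution; and the shadow prices generated from any feasible starting point converge to an optimal dual solution.

Their proof, the only one we know of, rests on three other results. These are Wang's theorem that there is no duality gap [9], the limit point theorem of Dantzig [3] and of Magnanti, Shapiro and Wagner [8], and an explicit description of the master problem solutions (Theorem 3 of [6]). This note gives a proof that needs none of them. We evaluate the newest constraint of the master problem at two points, an optimal dual solution and the next shadow price. The resulting inequality shows at once that the prices are bounded, that they are monotone, and that their limit is optimal. No formula for the prices is used, so the theorem holds for every choice of optimal master solutions, and not only for the choice made in [6].

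Several ingredients come from earlier work. The plan of bounding a monotone sequence of prices by a dual optimum is from [6]. So is the treatment of the ratio, which we only free from its appeal to [9]; the same computation is familiar for exact penalty functions (see Dolgopolik [5, Theorem 2.3] for a local form). Testing a cut at a later iterate goes back to Kelley [7]. Monotonicity arguments of our kind are standard for Dinkelbach's method [4], which Barros and Frenk [1] interpret as a cutting plane method and Dadush, Koh, Natura and Végh [2] analyze for concave functions that need not have a root. Our contribution is to reduce the convergence proof to one inequality. No result from these papers is assumed below.

## 2. Review

We keep the notation of [6] and the standing assumptions of its Section 3, where the theorem is stated. The primal problem is

$$v=\min\{f(x)\mid g(x)\le 0,\ x\in X\}. \tag{P}$$

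Here $X\subseteq R^n$ is compact, $f$ and $g$ are continuous real functions, $g\ge 0$ on $X$, and $g(x)=0$ for some $x\in X$. The dual problem is

$$d=\sup_{u\ge 0}L(u),\qquad L(u)=\min_{x\in X}L(u,x),\qquad L(u,x)=f(x)+ug(x). \tag{D}$$

The function $L$ is nondecreasing because $g\ge0$. The definitions also give weak duality:

$$L(u)\le d\le f(x)\qquad\text{whenever } u\ge 0 \text{ and } g(x)=0. \tag{1}$$

A *run* of generalized linear programming starts from a point $x^1\in X$ with $g(x^1)=0$. At iteration $K$ it selects an optimal solution $u^K$ of the master problem

$$d^K=\max_{u\ge 0}\ \min_{k=1,\dots,K}L(u,x^k).$$

This linear program has an optimal solution, since it is feasible and its value is at most $f(x^1)$. Moreover $d^K\ge d$, since the inner minimum is taken over a subset of $X$. The run then selects $x^{K+1}\in X$ with

$$L(u^K,x^{K+1})=L(u^K).$$

As in [6], it stops if $L(u^K)=d^K$ or $g(x^{K+1})=0$. When a run stops, its last price is taken to be the limit of its prices.

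Gugenheim and Shapiro always select the least optimal solution of the master problem, namely

$$u^K=\max\left(\{0\}\cup\left\{\frac{d^K-f(x^k)}{g(x^k)}\ \middle|\ k\le K,\ g(x^k)>0\right\}\right). \tag{2}$$

We allow any selection.

## 3. Proof for the One Constraint Case

**Theorem 1.** Under the assumptions of Section 2, the following properties are equivalent for every run.

(i) The ratio $h(x)=\dfrac{f(x)-d}{g(x)}$ is bounded below on $\{x\in X\mid g(x)>0\}$.

(ii) $L(\bar u)=d$ for some $\bar u\ge 0$.

(iii) The prices $u^K$ of the run converge to a number $u^*$ with $L(u^*)=d$.

Properties (i) and (ii) do not mention the run. Hence (iii) holds for all runs or for none, and the selection (2) gives Theorem 4 of [6].

**Proof:** (i) $\Leftrightarrow$ (ii): For $u\ge0$, we have $L(u)=d$ exactly when $f(x)+ug(x)\ge d$ for all $x\in X$. Where $g(x)=0$, this holds by (1). Where $g(x)>0$, it reads $h(x)\ge -u$.

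(iii) $\Rightarrow$ (ii): Take $\bar u=u^*$.

(ii) $\Rightarrow$ (iii): If the run stops at iteration $K$, then $L(u^K)$ equals $d^K$ or the cost $f(x^{K+1})$ of a feasible point. Both are at least $d$, so $L(u^K)=d$.

Otherwise $g(x^{K+1})>0$ for every $K$. Consider the newest constraint,

$$L(u,x^{K+1})=L(u^K)+(u-u^K)\,g(x^{K+1}). \tag{3}$$

At $u=\bar u$ its value is at least $L(\bar u)=d$. At $u=u^{K+1}$ its value is at least $d^{K+1}\ge d$. Therefore

$$0\le d-L(u^K)\le (u-u^K)\,g(x^{K+1})\qquad\text{for } u=\bar u \text{ and for } u=u^{K+1}. \tag{4}$$

The first choice gives $u^K\le\bar u$ and the second gives $u^K\le u^{K+1}$, so the prices increase to a finite limit $u^*$. Since $L$ is nondecreasing, the second choice also gives

$$0\le d-L(u^*)\le d-L(u^K)\le (u^{K+1}-u^K)\max_X g\ \longrightarrow\ 0. \qquad \|$$

The theorem remains true if the stopping test $g(x^{K+1})=0$ is dropped. Indeed, a feasible $x^{K+1}$ has $f(x^{K+1})=L(u^K)=d$ by (1), so all later master values equal $d$. A second feasible point, found at an iteration $j>K$, would give $L(u^j)=d=d^j$ and stop the run. Thus an infinite run has $g(x^{K+1})>0$ for all large $K$, and the proof applies from that point on.

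We return to the method with both tests. Identity (3) also determines the limit $d^\infty$ of the master values, which was the question that motivated [6]. For a run that stops at iteration $K$, we let $d^\infty=d^{K+1}$, the master value with the last point included. Following [6], we say that (H) holds when the properties of Theorem 1 do. The next statement contains Corollary 1 of [6], and part (c) is the one constraint case of Wang's theorem.

**Corollary 1.** Under the assumptions of Section 2:

(a) If (H) holds, then $d^\infty=d$ for every run, and every run with $f(x^1)>d$ stops.

(b) If (H) fails, then no run stops, $d^K=f(x^1)$ for all $K$, and $u^K\to+\infty$.

(c) In either case, $v=d$.

**Proof:** Suppose a run stops at iteration $K$. We saw above, without using (ii), that $L(u^K)=d$, so (H) holds. Under either stopping test, $d\le d^{K+1}\le L(u^K)$, and so $d^\infty=d$.

Suppose instead that the run is infinite. Then $g(x^k)>0$ for all $k\ge2$, and taking $u$ large in the master problem shows that $d^K=f(x^1)$ for all $K$. Now (3) at $u=u^{K+1}$ gives

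$$0\le f(x^1)-d\le f(x^1)-L(u^K)\le (u^{K+1}-u^K)\,g(x^{K+1}).$$

The prices are therefore nondecreasing. If they have a finite limit $u^*$, the right side tends to zero. Then $f(x^1)=d=L(u^*)$, so (H) holds and $d^\infty=d$. If they tend to $+\infty$, then (H) fails by Theorem 1. This proves (a) and (b).

For (c), the sets $\{x\in X\mid f(x)+jg(x)\le d\}$, $j=1,2,\dots$, are nonempty, compact and nested. A point common to all of them has $g(x)=0$ and $f(x)\le d$. Hence $v\le d$, and (1) gives equality. $\|$

## 4. An Example

Both cases in the proof of (ii) $\Rightarrow$ (iii) can occur in a single problem. Take

$$X=[-1,1],\qquad f(x)=x^2-2x,\qquad g(x)=\max\{x,0\},$$

and select prices by (2). Here $v=d=0$ and $h(x)=x-2$ on $(0,1]$, so (H) holds. For $0\le u<2$, the unique minimizer of $L(u,x)$ is $x=1-u/2$.

Starting from $x^1=0$, we obtain $u^1=0$ and $u^{K+1}=2-x^{K+1}=1+u^K/2$. The run never stops, and $u^K=2-2^{2-K}$ tends to the dual optimum $2$. Starting from $x^1=-1$, we obtain $u^1=0$, $x^2=1$, $u^2=4$ and $x^3=0$, and the run stops. Thus termination can depend on the starting point, contrary to the remark that follows Corollary 1 in [6]. Convergence of the prices to a dual optimum does not depend on it.

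Finally, replace $g$ by $g^2$. Then $d$ is still $0$, but $h(x)=1-2/x$ is unbounded below. By Corollary 1, every run from $x^1=-1$ has $u^K\to+\infty$ and $d^\infty=3>d$.

## References

[1] Barros, A. I. and J. B. G. Frenk, "Generalized Fractional Programming and Cutting Plane Algorithms," *Journal of Optimization Theory and Applications*, 87, pp. 103–120, 1995.

[2] Dadush, D., Z. K. Koh, B. Natura and L. A. Végh, "An Accelerated Newton-Dinkelbach Method and its Application to Two Variables Per Inequality Systems," arXiv:2004.08634, 2020.

[3] Dantzig, G. B., *Linear Programming and Extensions*, Princeton University Press, 1963.

[4] Dinkelbach, W., "On Nonlinear Fractional Programming," *Management Science*, 13, pp. 492–498, 1967.

[5] Dolgopolik, M. V., "A Unifying Theory of Exactness of Linear Penalty Functions," arXiv:1802.00404, 2018.

[6] Gugenheim, E. and J. F. Shapiro, "Generalized Linear Programming Without Constraint Qualification," Working Paper OR 115-82, Operations Research Center, Massachusetts Institute of Technology, 1982.

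[7] Kelley, J. E., "The Cutting-Plane Method for Solving Convex Programs," *Journal of the Society for Industrial and Applied Mathematics*, 8, pp. 703–712, 1960.

[8] Magnanti, T. L., J. F. Shapiro and M. H. Wagner, "Generalized Linear Programming Solves the Dual," *Management Science*, 22, pp. 1195–1203, 1976.

[9] Wang, H., "On the Relationship Between a Non Convex Problem and its Convex Relaxation," Wellesley College, 1980 (as cited in [6]).
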